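\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\C}{\mathscr{C}}
\newcommand{\disth}{d_{\scriptscriptstyle{\mathrm{H}}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pro}{\mathtt{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal{I}}
\newcommand{\emp}{\varnothing}

\begin{document}

\title{{\bf $\eps$-Distortion Complexity of Cantor Sets\\ up to a Change of Coordinates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\eps$-distortion complexity of a compact set is the number of bits a program needs to draw it within Hausdorff distance $\eps$. Bonanno, Chazottes and Collet found the growth exponent $D/k$ for $C^k$ Cantor sets of dimension $D$ on the line. We determine how much of this complexity survives the best change of coordinates. Let the generating maps be of H\"older class $C^k$, $k>1$, with non-vanishing derivatives. Then the set has a bi-Lipschitz image of complexity $O((\log\eps^{-1})^{D/(k-1)})$ and, for $1<r\le k$, a $C^r$ diffeomorphic image of complexity $O(\eps^{-D(r-1)/(r(k-1))})$. For all $k>1$ and $0<D<1$ we construct sets for which none of these bounds can be improved. The first lower bound holds for all bi-Lipschitz embeddings into Euclidean spaces.

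\bigskip

\noindent{\bf keywords}: Kolmogorov complexity, iterated function system, $C^k$ Cantor sets, bi-Lipschitz maps, scaling function, random Cantor sets.
\end{abstract}

\section{Introduction}

A program that draws a fractal has to encode both its shape and the way it sits in the ambient space. Dimensions ignore the second kind of information, because they are bi-Lipschitz invariant. It is natural to ask how long the program must be when we may first move the set by a bi-Lipschitz map, or a diffeomorphism, of our choice.

Bonanno, Chazottes and Collet \cite{BCC} introduced the $\eps$-distortion complexity and estimated it, in fixed coordinates, for Cantor sets generated by iterated function systems (IFS's). They obtained the order $\log\eps^{-1}$ for polynomial IFS's and the upper bound $(\log\eps^{-1})^2$ for analytic ones. For $C^k$ IFS's of dimension $D$ they proved the upper bound $\eps^{-D/k-\delta}$, with examples of complexity at least $\eps^{-D/k+\delta}$. Their Remark~2.1 states that a bi-Lipschitz map only rescales $\eps$ by a constant. This is essentially so for computable maps, but a general map carries information of its own. We show that it can absorb almost all the complexity of the set, and we find the exact order of what can remain.

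We consider $C^k$ IFS's with $k>1$ and non-vanishing derivatives, smoothness being measured on the H\"older scale. For each of them, a map with bi-Lipschitz constant as close to $1$ as we wish lowers the complexity to $const\times(\log\eps^{-1})^{D/(k-1)}$. Our main result is a matching lower bound: we construct random $C^k$ Cantor sets of dimension $D$ all of whose bi-Lipschitz images, in every $\R^d$, have at least this order of complexity. For diffeomorphisms of class $C^r$, $1<r\le k$, the sharp order is $\eps^{-D(r-1)/(r(k-1))}$. Thus the exponent of \cite{BCC} can persist under all $C^k$ changes of coordinates, but not under those of any lower class.

The exponent $D/(k-1)$ has a simple explanation. A picture at precision $\eps$ shows about $N=\log\eps^{-1}$ generations of the set. Lengths matter only up to a constant factor, so contraction ratios are needed to precision $1/N$, and this costs $N^{D/(k-1)}$ bits. The lower bound is harder, because a bi-Lipschitz map need not respect the order of the points or the tree of cylinders, and it hides any single ratio completely. We show that it must respect the tree on a subtree whose depth is proportional to $N$, and we recover the ratios from their accumulated effect there.

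The closest work after \cite{BCC} is Collet's \cite{collet}, which proves that $(\log\eps^{-1})^2$ is attained by analytic IFS's, again in fixed coordinates. Smooth Cantor sets are classified up to smooth conjugacy by their scaling functions \cite{sullivan,PT,BF}. As in \cite{BCC}, our examples come from random scaling functions, and we realise them by Whitney extension as in \cite{PT}. Looking where a bi-Lipschitz map expands measure most is an idea from the study of self-similar sets \cite{CP}; see also \cite{FM}. We also use the coding of smooth functions of Kolmogorov and Tikhomirov \cite{KT} and the sub-actions of ergodic optimisation \cite{CLT}.

Section \ref{sec:results} contains the definitions and statements, and Section \ref{sec:proofs} the proofs.

\section{Definitions and results}\label{sec:results}

We fix a universal Turing machine.

\begin{defn}[\cite{BCC}]
For a compact set $F\subset\R^d$ and $\eps>0$, the $\eps$-distortion complexity $\Delta(F,\eps)$ is the least length of a binary program whose output is a finite set $E\subset\mathbb Q^d$ with $\disth(E,F)<\eps$. Here $\disth$ is the Hausdorff distance.
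\end{defn}

Write a real number $k>1$ as $n+\theta$, with $n$ an integer and $0<\theta\le1$. As in \cite{PT}, a function is of class $C^k$ if its $n$-th derivative is $\theta$-H\"older on compact intervals. For integer $k$ this is the class usually written $C^{k-1,1}$.

An \emph{IFS} is a finite family $(\phi_i)_{i\in\I}$ of at least two contractions of $[0,1]$ with disjoint images. We always assume that the $\phi_i$ are $C^k$ for some $k>1$ and that \emph{their derivatives do not vanish}. The non-empty compact set $\C=\bigcup_i\phi_i(\C)$ is then called a \emph{$C^k$ Cantor set}. Dimension means box counting dimension. A map $T$ is \emph{$L$-bi-Lipschitz} if
$$
L^{-1}|x-y|\le|T(x)-T(y)|\le L|x-y|
$$
on its domain.

\begin{notation}
The relation $f\preccurlyeq g$ means that $f(\eps)/g(\eps)$ is bounded above as $\eps\to0$, and $f\asymp g$ means that $f\preccurlyeq g\preccurlyeq f$. Logarithms without a base are natural.
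\end{notation}

We begin with the two most regular classes.

\begin{thm}\label{thm:pol}
Let $L>1$ and let $\C$ be generated by a polynomial, respectively real analytic, IFS. There is an $L$-bi-Lipschitz map $T:\R\to\R$ such that
$$
\Delta(T(\C),\eps)\preccurlyeq\log\log\eps^{-1},\quad\text{respectively}\quad
\Delta(T(\C),\eps)\preccurlyeq(\log\log\eps^{-1})^2 .
$$
Moreover, for almost every $\rho\in(1/4,1/3)$, the set $\C$ generated by $\rho x$ and $\rho x+1-\rho$ satisfies $\log\log\eps^{-1}\preccurlyeq\Delta(T(\C),\eps)$ for every $d$ and every bi-Lipschitz map $T:\C\to\R^d$.
\end{thm}

We do not prove that the analytic bound is sharp. The next theorem is our main result.

\begin{thm}\label{thm:lip}
Let $k>1$ and let $\C$ be a $C^k$ Cantor set of dimension $D$. There is a constant $C$ such that for every $L>1$ some $L$-bi-Lipschitz map $T:\R\to\R$ satisfies, for all small $\eps$,
\begin{equation}\label{lip-up}
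\Delta(T(\C),\eps)\le C\left(\frac{\log\eps^{-1}}{\log L}\right)^{\frac D{k-1}} .
\end{equation}
Moreover, for all $k>1$ and $0<D<1$ there exist $c>0$ and (many) $C^k$ Cantor sets $\C$ of dimension $D$ with the following property. For every $L\ge2$, every $d\ge1$ and every $\eps<\eps_0(\C,L,d)$, all $L$-bi-Lipschitz maps $T:\C\to\R^d$ satisfy
\begin{equation}\label{lip-low}
\Delta(T(\C),\eps)\ge c\left(\frac{\log\eps^{-1}}{\log L}\right)^{\frac D{k-1}} .
\end{equation}
\end{thm}

Here ``many'' means almost all members of the random family built in Subsection \ref{sec:lip}.

\begin{remark}
In \eqref{lip-low} the map $T$ may depend on $\eps$, whereas in \eqref{lip-up} one map serves for all $\eps$. If $k>1+D$, the bound \eqref{lip-up} is $o(\log\eps^{-1})$, so the whole set $T(\C)$ is cheaper to draw than a single Lebesgue-typical point.
\end{remark}

Finally we consider smoother changes of coordinates.

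\begin{thm}\label{thm:cr}
Let $1<r\le k$. For every $C^k$ Cantor set $\C$ of dimension $D$ there is a $C^r$ diffeomorphism $T$ of $\R$ such that
\begin{equation}\label{cr-up}
\Delta(T(\C),\eps)\preccurlyeq\eps^{-\frac{D(r-1)}{r(k-1)}} .
\end{equation}
Moreover, the sets in the second part of Theorem \ref{thm:lip} can be chosen so that, for every $r\in(1,k]$ and every $C^r$ diffeomorphism $T$ of $\R$,
\begin{equation}\label{cr-low}
\eps^{-\frac{D(r-1)}{r(k-1)}}\preccurlyeq\Delta(T(\C),\eps).
\end{equation}
\end{thm}

As $r$ goes from $1$ to $k$, this exponent increases from $0$ to the value $D/k$ of \cite{BCC}.

\section{Proofs}\label{sec:proofs}

Let $\I^*$ be the set of finite words, and $\emp$ the empty word. A \emph{construction} is a family of compact intervals $(J_w)_{w\in\I^*}$ in which the $J_{wi}$, $i\in\I$, are disjoint and have convex hull $J_w$. The components of $J_w\setminus\bigcup_iJ_{wi}$ are \emph{gaps of generation} $|w|+1$. Let $S(w)$ be the list of the endpoints of the $J_{wi}$, in the increasing affine coordinate taking $J_w$ to $[0,1]$. We compare these lists in the maximum norm.

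A construction has \emph{bounded geometry}, with constant $c_0>0$, if the $J_{wi}$ and the gaps between them always have length at least $c_0|J_w|$. The intervals with $|w|=n$ then have total length at most $(1-c_0)^n|J_\emp|$, so they shrink to a Cantor set of measure zero. An IFS gives the construction $J_w=\phi_{w_1}\circ\dots\circ\phi_{w_n}(J_\emp)$, where $J_\emp$ is the convex hull of $\C$. It is classical that this construction has bounded geometry and that $\C$ can be covered by $O(h^{-D})$ intervals of length $h$ \cite[Chapters 4 and 5]{falconer}.

We start with three lemmas shared by the proofs.

\begin{lemma}\label{lem:conj}
Consider two constructions with $J_\emp=J'_\emp=[0,1]$, the first of bounded geometry with constant $c_0$. Let $T$ be the address-preserving map between their limit sets, let $r>1$, and let $t$ be small in terms of $c_0$ and $r$.

{\rm(i)} If $|S(w)-S'(w)|\le t$ for all $w$, then $|T(x)-x|\le t/c_0$.

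{\rm(ii)} If $|S(w)-S'(w)|\le t|J_w|^{r-1}$ for all $w$, then $T$ extends to a $C^r$ diffeomorphism of $\R$ with $|T'-1|\le C(c_0,r)\,t$.
\end{lemma}

\begin{proof}
The point $x$ is the limit of compositions of affine contractions of $[0,1]$ with ratios at most $1-c_0$. Changing each of them by at most $t$ gives $T(x)$. This proves (i).

For (ii), put $a_w=|J'_w|/|J_w|$. Then $\log(a_{wi}/a_w)=O(t|J_w|^{r-1})$, and these bounds decay geometrically along every address. Hence $a_w$ converges along the address of $x$ to a limit $a(x)$, with $a(x)=a_w+O(t|J_w|^{r-1})$ for $x\in J_w$. In the same way, the length of every gap inside $J_w$ is multiplied by $a_w+O(t|J_w|^{r-1})$. If $J_w$ is the smallest interval containing $x$ and $y$, then $|x-y|\ge c_0|J_w|$. Summing over the gaps between $x$ and $y$, we get
\begin{align*}
T(y)-T(x)-a(x)(y-x)&=O(t|y-x|^r),\\
a(y)-a(x)&=O(t|y-x|^{r-1}).
\end{align*}
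These are the Whitney conditions of order $r$, with constant $O(t)$, for the jet $(T-\mathrm{id},a-1,0,\dots,0)$. Such a jet extends to a function on $\R$ with $C^r$ norm $O(t)$ \cite[Chapter VI, Theorem 4]{stein}.
\end{proof}

\begin{lemma}\label{lem:code}
Let $f$ have finite $C^k$ norm on $\R$, let $E$ be a non-empty subset of a fixed bounded interval, and let $\nu_i$ be the number of dyadic intervals of length $2^{-i}$ meeting $E$. For $h=2^{-n}$, one can describe with $O(\sum_{i=0}^n\nu_i)$ bits all such intervals of length $h$ and, for each of them, a rational polynomial $P$ of degree less than $k$ such that
$$
|f^{(s)}-P^{(s)}|=O(h^{k-s}),\qquad 0\le s<k,
$$
within distance $3h$ of the interval. The constants do not depend on $E$.
\end{lemma}

\begin{proof}
We follow \cite{KT}. At the midpoint of each interval of length $2^{-i}$ meeting $E$, round $f^{(s)}$ to a multiple of $2^{is-\lceil ik\rceil}$. By Taylor's formula, the data of the parent interval leave a bounded number of possibilities for these values. So each interval costs $O(1)$ bits, including the information of which halves meet $E$. The increments of $\lceil ik\rceil$ cost $O(1)$ bits per level. Take for $P$ the rounded Taylor polynomial.
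\end{proof}

\begin{lemma}\label{lem:ratio}
For a given IFS and small $t$, there is a program which computes $S(w)$ within $t$ for every input $w\in\I^*$. Its length is $O(\log t^{-1})$ in the polynomial case, $O((\log t^{-1})^2)$ in the analytic case, and $O(t^{-D/(k-1)})$ in the $C^k$ case.
\end{lemma}

\begin{proof}
Start with the $C^k$ case. Extend the $\phi_i$ to $\R$ and apply Lemma \ref{lem:code} with $E=\C$. This costs $O(h^{-D})$ bits. For small $h$, the derivatives of the $\phi_i$ and of the polynomials have modulus in a fixed interval $[c,\rho]\subset(0,1)$ wherever we use them.

Let $x,z$ be the endpoints of $J_\emp$, and let $y\ne x,z$ be an endpoint of some $J_i$. Store these points within $h^k$. We need the ratio $u=(y-x)/(z-x)$ after the maps $\phi_{w_n},\dots,\phi_{w_1}$ have been applied in turn; the final orientation is known from $w$. We simulate these maps. While the simulated triple has diameter greater than $h$, each point uses the polynomial of the listed interval nearest to it. Afterwards all three points use the polynomial chosen for $x$. The true points stay in $\C$, and by contraction the errors in position remain $O(h^k)$. During the first phase and at its end, the diameter is at least a constant times $h$, so the error in $u$ is $O(h^{k-1})$.

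After $m$ steps of the second phase, both triples have diameter $O(h\rho^m)$. In terms of divided differences, a map $f$ multiplies $u$ by
$$
\frac{f[x,y]}{f[x,z]}=1+(y-z)\frac{f[x,y,z]}{f[x,z]} .
$$
If $k\le2$, the simulated factor is $1$ and the true one is $1+O((h\rho^m)^{k-1})$. If $k>2$, the true and simulated values of $f[x,y,z]/f[x,z]$ are bounded and differ by $O(h^{k-2})$, while those of $y-z$ differ by $O(\min(h^k,h\rho^m))$. The factors then differ by $O(h^{k-1}\rho^m+\min(h^k,h\rho^m))$. In both cases the sum over $m$ is $O(h^{k-1})$. It remains to take $h\asymp t^{1/(k-1)}$.

In the other two cases, run this argument with $k=3$, using for each $\phi_i$ a single rational polynomial which is $h^3$-close to it in the first two derivatives and in value near $[0,1]$. Its degree is bounded in the polynomial case, and is $O(\log h^{-1})$ in the analytic case, by truncation of the Chebyshev series. Each coefficient takes $O(\log h^{-1})$ bits.
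\end{proof}

In the three cases of the lemma we put, respectively,
\begin{equation}\label{tj}
t_j=2^{-2^j},\qquad t_j=2^{-2^{j/2}},\qquad t_j=2^{-j(k-1)/D}.
\end{equation}
We write $\Pro_j$ for the program with precision $t_j$, and use only indices $j$ for which $t_j$ is small compared with $c_0$. The length of $\Pro_j$ is $O(2^j)$. Its outputs are rational, with extreme endpoints exactly $0$ and $1$.

\subsection{Proof of Theorem \ref{thm:pol}}\label{sec:pol}

We prove the upper bounds together with \eqref{lip-up}. Fix $\eta>0$ and put $N_j=\lfloor\eta/t_j\rfloor$. The length of a gap $G$ of generation $n$ is $|J_\emp|$ times a product of $n$ ratios, each at least $c_0$. Compute \emph{all} these ratios with the first program $\Pro_j$ for which $n\le N_j$, and replace $|J_\emp|$ by a fixed rational number within a factor $e^\eta$. The result is a rational number $g(G)$ with
$$
\big|\log(g(G)/|G|)\big|\le\eta+O(nt_j)\le C_1\eta .
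$$
Choose $\eta=(\log L)/C_1$. Let $T$ be the primitive, vanishing at $\min\C$, of the function equal to $g(G)/|G|$ on each gap $G$ and to $1$ elsewhere. It is $L$-bi-Lipschitz.

For $x\in\C$, the point $T(x)$ is the sum of $g(G)$ over the gaps to the left of $x$. The generations beyond $N$ contribute at most $L(1-c_0)^N$. So, for a suitable $N\asymp\log\eps^{-1}$, the partial sums over the gaps of generation at most $N$, taken from left to right, form a set $\eps$-close to $T(\C)$. Let $j$ be least with $N_j\ge N$. These sums can be computed from $N$ and the pairs $(\Pro_i,N_i)$, $i\le j$. For small $\eps$ this takes $O(2^j)$ bits, with a constant independent of $L$. Since $t_{j-1}>\eta/N$, the three cases of \eqref{tj} give
$$
2^j=O(\log N),\qquad 2^j=O((\log N)^2),\qquad 2^j\le2(N/\eta)^{D/(k-1)} .
$$
This proves the upper bounds.

For the lower bound, fix $L$ and $d$. The set with ratio $\rho$ has dimension $D_\rho=\log2/\log\rho^{-1}$. If $E$ is $\eps$-close to one of its $L$-bi-Lipschitz images, the least number of balls of radius $3\eps$ covering $E$ is comparable to $\eps^{-D_\rho}$, uniformly in $\rho$. The parameters served by one program therefore lie in an interval of length $O(1/\log\eps^{-1})$. At $\eps=2^{-2^j}$, all programs shorter than $j/2$ together serve a set of outer measure $O(2^{-j/2})$. The Borel--Cantelli lemma and the monotonicity of $\Delta$ give the claim, since it suffices to consider integer $L$. \qed

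\subsection{Proof of Theorem \ref{thm:lip}}\label{sec:lip}

Only \eqref{lip-low} remains to be proved.

\medskip\noindent{\bf Preliminaries.} Let $\I=\{0,1\}$ and $\Sigma=\I^{\mathbb N}$. We write $[w]$ for a cylinder and $x\wedge y$ for the longest common prefix of $x$ and $y$. A \emph{past} is a left-infinite binary sequence. Pasts form a compact space, words are appended to them on the right, and $o$ denotes the past $\cdots000$. Given a function $p$ from pasts to $(0,1)$, put $p(\gamma,0)=p(\gamma)$ and $p(\gamma,1)=1-p(\gamma)$. Each past $\alpha$ defines a probability measure on $\Sigma$ by
$$
\mu^p_\alpha[w]=\prod_{n=0}^{|w|-1}p(\alpha w_1\cdots w_n,\,w_{n+1}).
$$

Fix $k>1$ and $0<D<1$, and set
$$
\tau=\frac{k-1}D,\qquad q=e^{-Q},\qquad\delta_j=\zeta q^{j\tau},\qquad n_j=2Qj\qquad(j\ge1).
$$
The integer $Q\ge3$ is chosen first, so that $Qq^\tau\le1/100$. Then $\zeta>0$ is chosen so that $\sum_jn_j\delta_j\le1/100$. We shall also need $Qq^\tau$ to be below an absolute constant, and $\zeta$ to be small in terms of $k$ and $D$. All the functions $p$ below take their values in $[0.45,0.55]$.

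Let $\lambda=(\lambda_{j,s})_{j\ge1,\,s\in\I^*}$ be independent random variables, uniform on $[-1,1]$. We call $j$ the \emph{stage}. Start from $p_0=1/2$. Given $p_{j-1}$, put
$$
m_j(w)=\sup_\alpha\mu_\alpha^{p_{j-1}}[w].
$$
For every letter $a$ we have
\begin{equation}\label{mono}
m_j(aw)\le0.55\,m_j(w),\qquad 0.45\,m_j(w)\le m_j(wa)\le0.55\,m_j(w).
\end{equation}
Every point of $\Sigma$ thus has a prefix $w$ with $q^j<m_j(w)\le2.25q^j$, and there are at least $q^{-j}/2.25$ such words. Hence, for at least one $h_j\in\{q^j,1.5q^j\}$,
\begin{equation}\label{Wj}
W_j=\{w:h_j<m_j(w)\le1.5h_j\}\quad\text{satisfies}\quad|W_j|\ge q^{-j}/5 .
\end{equation}
Take the smallest such $h_j$. Let $s_j(\gamma)$ be the shortest suffix $s$ of $\gamma$ with $m_j(s)\le h_j$, and define
$$
p_j(\gamma)=p_{j-1}(\gamma)+\delta_j\lambda_{j,s_j(\gamma)},\qquad p=\lim_jp_j,\qquad\mu_\alpha=\mu^p_\alpha,\qquad\mu=\mu_o .
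$$
The objects $m_j$, $W_j$ and $s_j$ depend only on the stages before $j$. By \eqref{mono}, if $w\in W_j$ and $a\in\I$, then $s_j(\gamma)=aw$ for every past $\gamma$ ending with $aw$.

Since $0.55^{n_j}\le q^j$, the words $s_j(\gamma)$ and those of $W_j$ have length at most $n_j$. So $p$ is continuous and, if $\alpha$ and $\beta$ share their last $t\ge0$ letters,
\begin{equation}\label{dist}
\Big|\log\frac{\mu_\alpha[w]}{\mu_\beta[w]}\Big|\le5\sum_j\max(n_j-t,0)\,\delta_j\qquad\text{for all }w .
\end{equation}
The right side is at most $1/20$ and tends to $0$ as $t\to\infty$. Together with $|p-p_{j-1}|\le2\delta_j$, this gives
\begin{equation}\label{comp}
m_j(w)/4\le\mu_\alpha[w]\le4m_j(w)\qquad\text{for all }\alpha\text{ and }|w|\le n_j .
\end{equation}
Longer words have $m_j(w)\le q^j$ automatically. Therefore
\begin{equation}\label{same}
\mu[w]\le q^j/4\ \Longrightarrow\ s_j\text{ is constant on the pasts ending with }w .
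\end{equation}
Summing $2\delta_j$ over the remaining stages, we obtain
\begin{equation}\label{holder}
|p(\alpha w)-p(\beta w)|\le4\zeta(4\mu[w])^\tau .
\end{equation}

Let $\C_\lambda$ be the limit set of the construction with $J_\emp=[0,1]$ and $|J_w|=\mu[w]^{1/D}$, where $J_{w0}$ and $J_{w1}$ lie at the left and right ends of $J_w$. As $D<1$, it has bounded geometry with a constant $c_0(D)$. The interval $J_w$ carries mass $|J_w|^D$, so $\C_\lambda$ has dimension $D$.

Since $o0=o$, the linear map $\phi_0(x)=|J_0|x$ sends each $J_w$ to $J_{0w}$. By \eqref{holder}, $|S(1w)-S(w)|=O(\zeta|J_w|^{k-1})$. Lemma \ref{lem:conj}(ii) then provides a $C^k$ map $\phi_1$ which sends each $J_w$ to $J_{1w}$, with derivative $|J_1|(1+O(\zeta))$. For small $\zeta$ it follows that \emph{every $\C_\lambda$ is a $C^k$ Cantor set of dimension $D$}.

Primes will refer to a second realisation $\lambda'$. The information we shall recover consists of the numbers
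$$
\xi_w=\lambda_{j,0w}-\lambda_{j,1w},\qquad w\in W_j .
$$
Two realisations which agree before stage $j$ are called \emph{$j$-close} if
$$
\sum_{w\in W_j}|\xi_w-\xi'_w|\le|W_j|/10 .
$$

\begin{lemma}\label{lem:count}
Attach to each $\lambda$ in a Borel set $\Omega_0$ a family $\mathcal F(\lambda)$ of compact subsets of $\R^d$, so that $\{(\lambda,F):F\in\mathcal F(\lambda)\}$ is a Souslin set. Let $\eps_j>0$. Suppose that, for all large $j$, two realisations in $\Omega_0$ agreeing before stage $j$ are $j$-close whenever $\disth(F,F')<2\eps_j$ for some $F\in\mathcal F(\lambda)$ and $F'\in\mathcal F(\lambda')$. Then, for almost every $\lambda\in\Omega_0$ and all large $j$,
$$
\Delta(F,\eps_j)\ge q^{-j}/5\qquad\text{for all }F\in\mathcal F(\lambda).
$$
\end{lemma}

\begin{proof}
Fix a program. The event that its output is $\eps_j$-close to a member of $\mathcal F(\lambda)$ is Souslin, hence measurable. Condition on the stages before $j$, and let $n=|W_j|$. The $\xi_w$ are independent, with densities at most $1/2$. On our event they lie in a fixed $\ell^1$ ball of radius $n/10$, whose volume is $(n/5)^n/n!\le(e/5)^n$. By \eqref{Wj}, the event has probability at most $(e/10)^{q^{-j}/5}$. The union over programs shorter than $q^{-j}/5$ has probability at most $2(e/5)^{q^{-j}/5}$, which is summable in $j$.
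\end{proof}

\noindent{\bf Matchings.} Let $b\ge1$ be an integer. A \emph{$b$-matching of depth $N\le\infty$} is a family $(A_w)_{|w|\le N}$ of non-empty clopen subsets of $\Sigma$ with the following property. Write $\hat w$ for the longest common prefix of the points of $A_w$. Then, for $|w|<N$, the set $A_w$ is the disjoint union of $A_{w0}$ and $A_{w1}$, and both are unions of cylinders of length $|\hat w|+b$.

Composing an $L$-bi-Lipschitz map on $\C_\lambda$ with the coding by addresses gives a map $f:\Sigma\to\R^d$ such that
\begin{equation}\label{emb}
L_1^{-1}\mu[x\wedge y]^{1/D}\le|f(x)-f(y)|\le L_1\,\mu[x\wedge y]^{1/D},\qquad L_1=L/c_0 .
\end{equation}
Put $M=(2L_1^2)^D$ and $K=3M$, and choose $b$ with $0.55^bM^2<0.45$.

\begin{lemma}\label{lem:match}
Let $f$ and $f'$ satisfy \eqref{emb} for $\mu$ and $\mu'$ respectively. Suppose that $\disth(f(\Sigma),f'(\Sigma))<2\eps$ and $8L_1\eps\le0.45^{N/D}$. Then there is a $b$-matching of depth $N$ with
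\begin{equation}\label{K}
K^{-1}\le\mu'(A_w)/\mu[w]\le K\qquad(|w|\le N).
\end{equation}
\end{lemma}

\begin{proof}
Let $A_w$ be the set of $y$ such that $f'(y)$ is at distance less than $2\eps$ from $f([w])$. These sets are non-empty, $A_\emp=\Sigma$, and $A_w=A_{w0}\cup A_{w1}$. Put $\ell=\mu[w]^{1/D}\ge8L_1\eps$. The set $f([w])$ is at distance at least $\ell/L_1\ge8\eps$ from the rest of $f(\Sigma)$. So the unions are disjoint, and $f'(A_w)$ is at distance at least $\ell/(2L_1)$ from the rest of $f'(\Sigma)$.

Consequently, a cylinder which meets $A_w$ and has $\mu'$-measure less than $\mu[w]/M$ is contained in $A_w$. In particular $\mu'(A_w)\ge0.45\mu[w]/M$. Also $f'(A_w)$ has diameter at most $2L_1\ell$, whence $\mu'[\hat w]\le M\mu[w]$. This proves \eqref{K}. Finally, the cylinders of length $|\hat w|+b$ in $[\hat w]$ have $\mu'$-measure at most $0.55^bM\mu[w]<\mu[wi]/M$, so each $A_{wi}$ is a union of them.
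\end{proof}

We next show that a matching which almost preserves proportions must respect the tree. The reason is that the values of $p$ satisfy few algebraic relations.

\begin{lemma}\label{lem:generic}
Almost surely, the following holds for all pasts $\alpha,\beta$ and all $m\ge1$. There is no infinite sequence of non-zero integer polynomials of degree at most $m$, in pairwise disjoint sets of variables $x_\gamma$ with $\gamma\in\alpha\I^*\cup\beta\I^*$, which all vanish at $x_\gamma=p(\gamma)$.
\end{lemma}

\begin{proof}
We use the inequality of Brudnyi and Ganzburg \cite{BG}: if $F$ is a polynomial of degree at most $m$ and $E\subset[0,1]^n$ has measure $|E|>0$, then $\sup_{[0,1]^n}|F|\le(4n/|E|)^m\sup_E|F|$. For $F\ne0$, the part of the cube where $|F|\le t$ therefore has measure $O(t^{1/m})$.

Choose an integer $l$ with $4^{2Q}q^{\tau l/m}<1$. Fix non-zero polynomials $F_1,\dots,F_l$ as in the statement, a formal label $\alpha u$ or $\beta u$ for each variable, and an integer $n$. There are countably many such choices. Let $Y$ be the set of pairs $(\alpha,\beta)$ for which the labelled pasts have pairwise distinct suffixes of length $n$. It suffices to show that, almost surely, the $F_i$ do not all vanish at any pair of $Y$.

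Since $0.45^{|s_j(\gamma)|}\le1.5q^j$, there is a deterministic $j_0$ such that $|s_j(\gamma)|\ge n$ for $j>j_0$. Fix a pair in $Y$. At each stage $j>j_0$, its labelled pasts use distinct variables $\lambda_{j,s}$, selected by the earlier stages. The selected variables are thus independent and uniform, and independent of the stages up to $j_0$. Given those stages, the values $p(\gamma)$ at the labelled pasts are independent, with densities at most $1/(2\delta_{j_0+1})$. Hence the probability that $|F_i|\le t$ for all $i$ is $O(t^{l/m})$, uniformly on $Y$.

Split $Y$ into at most $4^{n_j}$ classes according to the last $n_j$ letters of $\alpha$ and $\beta$, and choose a representative of each. Within a class, each value $p(\gamma)$ varies by $O(\delta_j)$. If all the $F_i$ vanish at some pair of $Y$, they are all $O(\delta_j)$ at some representative. This has probability $O(4^{n_j}\delta_j^{l/m})$, which tends to $0$.
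\end{proof}

Say that $\lambda$ is \emph{$(b,B)$-rigid} if, for all pasts $\alpha,\beta$, every $b$-matching of depth $B$ satisfying
\begin{equation}\label{rigid}
\Big|\frac{\mu_\beta(A_w)}{\mu_\beta(A_\emp)\,\mu_\alpha[w]}-1\Big|<\frac1B\qquad(|w|\le B)
\end{equation}
has $A_0=[\hat\emp0]$ and $A_1=[\hat\emp1]$. This is a Borel condition, because it can be tested on a countable dense set of pasts.

\begin{lemma}\label{lem:rigid}
For every $b$, almost every $\lambda$ is $(b,B)$-rigid for some integer $B\ge1$.
\end{lemma}

\begin{proof}
Take $\lambda$ as in Lemma \ref{lem:generic}, and suppose there is a counterexample for every $B$. Moving the prefix $\hat\emp$ into $\beta$, we may assume that $\hat\emp=\emp$. There are then finitely many $b$-matchings of each depth. By compactness we obtain pasts $\alpha,\beta$ and a $b$-matching of infinite depth with $\hat\emp=\emp$, $(A_0,A_1)\ne([0],[1])$ and
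\begin{equation}\label{exact}
\mu_\beta(A_w)=c\,\mu_\alpha[w]\quad\text{for all }w,\qquad 0<c\le1 .
\end{equation}
As $\mu_\beta(A_w)\ge0.45^{|\hat w|+b}$, we have $|\hat w|\to\infty$ when $|w|\to\infty$. Call $w$ \emph{straight} if $\alpha w=\beta\hat w$ and $A_{wi}=[\hat wi]$ for $i=0,1$. We claim that every word $u$ has a straight extension.

Call a past $\gamma$ periodic if $\gamma z=\gamma$ for some non-empty word $z$. For given $\gamma$ and $n$, at most one word $v$ of length $n$ makes $\gamma v$ periodic. By \eqref{exact}, the words $w$ of length $n$ for which $\alpha w$ or $\beta\hat w$ is periodic therefore have total $\mu_\alpha$-measure tending to $0$. After extending $u$, we may thus assume that neither $\alpha u$ nor $\beta\hat u$ is periodic. The maps $v\mapsto\alpha uv$ and $v\mapsto\beta\hat uv$ are then injective.

Let $w$ extend $u$. Summing over cylinders expresses $\mu_\beta(A_{wi})/\mu_\beta[\hat w]$ as the value at $x_\gamma=p(\gamma)$ of an integer polynomial $P_i$, of degree at most $b$, in the distinct variables $x_{\beta\hat wv}$, $|v|<b$. By \eqref{exact}, the polynomial
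$$
F_w=(1-x_{\alpha w})P_0-x_{\alpha w}P_1
$$
vanishes at $x_\gamma=p(\gamma)$. Each variable occurs for only finitely many $w$, so infinitely many of the $F_w$ have pairwise disjoint sets of variables. By Lemma \ref{lem:generic}, some $F_w$ is the zero polynomial.

We show that this $w$ is straight. Assigning values $0$ or $1$ to the variables selects a path of length $b$ from $\hat w$, and $P_i$ indicates whether it ends in $A_{wi}$. Since $F_w=0$, a path ending in $A_{w0}$ forces $x_{\alpha w}=1$, and a path ending in $A_{w1}$ forces $x_{\alpha w}=0$. Variables off the path are free. So $x_{\alpha w}$ is the variable of a vertex through which all these paths pass, and at which the two kinds separate. This vertex must be $\hat w$. Thus $\alpha w=\beta\hat w$ and $A_{wi}\subset[\hat wi]$. We can now write $P_0=x_{\alpha w}\tilde P_0$ and $P_1=(1-x_{\alpha w})\tilde P_1$, and $F_w=0$ gives $\tilde P_0=\tilde P_1$. These two polynomials have disjoint sets of variables and each takes the value $1$. Hence both are identically $1$, that is, $A_{wi}=[\hat wi]$. The claim is proved.

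For a straight word, $\alpha w=\beta\hat w$ and $\mu_\beta[\hat w]=c\mu_\alpha[w]$. If $|\hat w|<|w|$, then $w=z\hat w$, $\beta=\alpha z$ and $c=1/\mu_\alpha[z]>1$, which is impossible. So $\hat w=zw$, $\alpha=\beta z$ and $c=\mu_\beta[z]$. The last number is the product of the transition probabilities of the last $|z|$ letters of $\alpha$, and this product strictly decreases with $|z|$. Hence $z$ is the same for all straight words. By the claim, each closed set $A_u$ contains $[zu]$. These clopen sets have the same $\mu_\beta$-measure, so they are equal. Then $z=\hat\emp=\emp$ and $A_u=[u]$ for all $u$, a contradiction.
\end{proof}

\noindent{\bf Recovering the coefficients.} The following lemma is the heart of the proof. Note that the depth it requires does not depend on $B$.

\begin{lemma}\label{lem:main}
Fix $b$, $B$ and $K\ge3$, and let $j$ be large enough. Suppose that $\lambda$ is $(b,B)$-rigid, that $\lambda'$ agrees with $\lambda$ before stage $j$, and that some $b$-matching of finite depth $N\ge10^5\delta_j^{-1}\log K$ satisfies \eqref{K}. Then $\lambda$ and $\lambda'$ are $j$-close.
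\end{lemma}

\begin{proof}
Write $\delta=\delta_j$. The symbol $o(1)$ refers to $j\to\infty$, uniformly in everything but $b$ and $B$. Put
$$
g(\gamma,i)=\log\frac{p'(\gamma,i)}{p(\gamma,i)},\qquad G(\gamma,u)=\log\frac{\mu'_\gamma[u]}{\mu_\gamma[u]} .
$$
We have $|p-p'|\le4\delta$, so $|g|\le9\delta$. Also $G(\gamma,uv)=G(\gamma,u)+G(\gamma u,v)$. Set
$$
\eta=\frac{3^{-B}}{4B},\qquad c_1=\frac\eta{40},\qquad\sigma=\frac{c_1}{10^4},\qquad\kappa=\frac{8\delta}{10^4},
$$
and choose an even integer $H$ between $c_1/(2\delta)$ and $c_1/\delta$.

\medskip\emph{Step 1: the matching respects a deep subtree.}
The ratio $R(w)=\mu'(A_w)/\mu[w]$ is the average of $R(w0)$ and $R(w1)$ with weights $p(ow,i)$. So $R_n=\max_{|w|=n}R(w)$ is non-decreasing, and it lies in $[K^{-1},K]$. The interval $[0,N]$ contains at least $10^5\log K/(4c_1)$ consecutive blocks of length $3H$. For one of them, $R_{n+3H}\le e^\sigma R_n$.

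For $|w|\le n+3H$, put $Z(w)=1-R(w)/R_{n+3H}\ge0$. The averaging property gives $Z(wi)\le3Z(w)$. We claim that
\begin{equation}\label{local}
|w|\le n+2H,\ \ Z(w)\le\eta\ \Longrightarrow\ A_{wi}=[\hat wi]\quad(i=0,1).
\end{equation}
Indeed, for $|u|\le B$ we then have $Z(wu)\le1/(4B)$, so that
$$
\frac{R(wu)}{R(w)}=\frac{\mu'(A_{wu})}{\mu'(A_w)\,\mu_{ow}[u]}
$$
is within $1/(3B)$ of $1$. All these sets are unions of cylinders of length $|\hat w|+bB$ in $[\hat w]$. Replacing $\mu'$ by $\mu$ thus changes the quotient by a factor $1+o(1)$. So \eqref{rigid} holds for the matching $(A_{wu})_{|u|\le B}$, with $\alpha=ow$ and $\beta=o$, and \eqref{local} follows.

Start from a word of length $n$ where $R=R_n$, and make $H$ steps, each to a child where $R$ is no smaller. Along this path $Z\le\sigma$, so \eqref{local} applies at every step. Its endpoint $v$ has $A_v=[\hat v]$, and the words $v,\hat v$ share their last $H$ letters. Put $\alpha=ov$. Whenever $A_{vu}=[\hat vu]$, estimate \eqref{dist} for $\mu'$ gives
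\begin{equation}\label{RG}
\log R(vu)-\log R(v)=G(\alpha,u)+o(1).
\end{equation}
If also $|u|\le H$, then $Z(vu)\le\sigma+9c_1+o(1)\le\eta$, and \eqref{local} applies to $vu$. By induction, $A_{vu}=[\hat vu]$ for \emph{all} $|u|\le H$. The left side of \eqref{RG} is at most $\sigma$. Hence
\begin{equation}\label{onesided}
G(\alpha,u)\le\sigma+o(1)\qquad(|u|\le H).
\end{equation}

\medskip\emph{Step 2: $g$ is close to a coboundary on average.}
Let $\gamma$ be any past, and let $z$ be its suffix of length $\lfloor\sqrt H\rfloor$. Then $G(\alpha,z)=o(1)$, and $G(\gamma,u)=G(\alpha z,u)+o(1)$ by \eqref{dist}. Applying \eqref{onesided} to $zu$, we get $G(\gamma,u)\le2\sigma$ for $|u|\le H/2$. Cut an arbitrary word into pieces of this length. As $4\sigma/H\le\kappa$, we obtain $G(\gamma,u)\le2\sigma+\kappa|u|$. So the sub-action
$$
V(\gamma)=\sup_{u\in\I^*}\big(G(\gamma,u)-\kappa|u|\big)
$$
is a bounded Borel function, and
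\begin{equation}\label{slack}
e(\gamma,i):=V(\gamma)-V(\gamma i)-g(\gamma,i)+\kappa\ge0 .
\end{equation}
The Markov chain which moves from $\gamma$ to $\gamma i$ with probability $p(\gamma,i)$ has a stationary law $\pi$, since $p$ is continuous. The terms in $V$ cancel on integration, so
$$
\int\sum_ip(\gamma,i)e(\gamma,i)\,d\pi=\kappa+\int\sum_ip(\gamma,i)\log\frac{p(\gamma,i)}{p'(\gamma,i)}\,d\pi=\kappa+O(\delta^2)\le2\kappa .
$$
Thus $\bar e(\gamma)=e(\gamma,0)+e(\gamma,1)$ has integral at most $5\kappa$.

For $w\in W_j$ and $a\in\I$, consider the set of pasts ending with $aw$. These sets are disjoint, because $s_j=aw$ on them. Each has measure $\int\mu_\gamma[aw]\,d\pi\ge q^j/9$, by \eqref{comp}. Choose in each a past $\gamma_{aw}$ at which $\bar e$ is at most its mean over the set. Then
\begin{equation}\label{esum}
\sum_{w\in W_j}\big(\bar e(\gamma_{0w})+\bar e(\gamma_{1w})\big)\le45\kappa q^{-j}\le225\kappa|W_j|\le\frac\delta5|W_j| .
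\end{equation}

\medskip\emph{Step 3: eliminating the coboundary.}
In this step all implied constants are absolute. For $\gamma=\gamma_{aw}$ we have
\begin{equation}\label{pp}
p'(\gamma)-p(\gamma)=\delta(\lambda'_{j,aw}-\lambda_{j,aw})+\vartheta,\qquad|\vartheta|\le4q^\tau\delta .
\end{equation}
Between $p(\gamma)$ and $p'(\gamma)$, the derivative of $\log\frac x{1-x}$ is $4+O(\zeta)$. Computing $g(\gamma,0)-g(\gamma,1)$ from \eqref{pp} and from \eqref{slack}, we find
\begin{equation}\label{two}
4\delta(\lambda'_{j,aw}-\lambda_{j,aw})=V(\gamma1)-V(\gamma0)+e(\gamma,1)-e(\gamma,0)+O\big((\zeta+q^\tau)\delta\big).
\end{equation}

The terms in $V$ hardly depend on $a$. To see this, compare the pasts $\gamma_{0w}iu$ and $\gamma_{1w}iu$, in either realisation. They have the same $s_j$, since $m_j(wiu)\le0.55\cdot1.5h_j<h_j$. By \eqref{comp}, both $\mu[wiu]$ and $\mu'[wiu]$ are at most $5q^j0.55^{|u|}$. As $q<1/20$, \eqref{same} shows that the two pasts have the same $s_l$ for all $l<j$, and also for $l>j$ once $|u|\ge4Q(l-j)$. Summing along an arbitrary word $u$ gives
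$$
|G(\gamma_{0w}i,u)-G(\gamma_{1w}i,u)|=O\Big(\sum_{l>j}Q(l-j)\delta_l\Big)=O(Qq^\tau\delta).
$$
The same bound then holds for $|V(\gamma_{0w}i)-V(\gamma_{1w}i)|$. Subtract the two instances $a=0,1$ of \eqref{two}. With an absolute constant $C_2$, we get
$$
4\delta|\xi_w-\xi'_w|\le\bar e(\gamma_{0w})+\bar e(\gamma_{1w})+C_2(\zeta+Qq^\tau)\delta .
$$
We require of $Q$ and $\zeta$ that $C_2(\zeta+Qq^\tau)\le1/5$. Summing over $W_j$ and using \eqref{esum} yields $\sum_w|\xi_w-\xi'_w|\le|W_j|/10$.
\end{proof}

\noindent{\bf End of the proof of Theorem \ref{thm:lip}.} Fix integers $L\ge2$, $d$ and $B$, and define $L_1$, $K$ and $b$ as before Lemma \ref{lem:match}. Let $\Omega_0$ be the set of $(b,B)$-rigid realisations. Let $\mathcal F(\lambda)$ consist of the sets $f(\Sigma)$ with $f$ satisfying \eqref{emb}. That condition is Borel in $\lambda$ and in the continuous map $f$, so the Souslin hypothesis of Lemma \ref{lem:count} holds. Put
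$$
N_j=\lceil10^5\delta_j^{-1}\log K\rceil,\qquad\eps_j=0.45^{N_j/D}/(8L_1).
$$
Lemmas \ref{lem:match} and \ref{lem:main} give the other hypothesis of Lemma \ref{lem:count}. Take the union over $B$ and use Lemma \ref{lem:rigid}. Almost surely, for all large $j$, every $L$-bi-Lipschitz map $T:\C_\lambda\to\R^d$ satisfies
$$
\Delta(T(\C_\lambda),\eps)\ge q^{-j}/5\qquad(\eps\le\eps_j).
$$
If $\eps_{j+1}<\eps\le\eps_j$ and $j$ is large, then $\log\eps^{-1}\le Cq^{-j\tau}\log L$, where $C$ depends only on $k$ and $D$. This is \eqref{lip-low}. There are countably many pairs $(L,d)$, and a non-integer $L$ can be rounded up. \qed

\subsection{Proof of Theorem \ref{thm:cr}}

We first prove \eqref{cr-up}. After an affine change of coordinates, $J_\emp=[0,1]$. Take the third sequence in \eqref{tj} and a small $\eta>0$. Let $\sigma_j$ be the least integer power of $2$ with $t_j\le\eta\sigma_j^{r-1}$. Build a construction $(J'_w)$ from $J'_\emp=[0,1]$ by the following rule: $S'(w)$ is the output of $\Pro_j$ on $w$, where $j$ is least with $\sigma_j\le|J'_w|$. Then
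$$
|S(w)-S'(w)|\le\eta|J'_w|^{r-1}.
$$
The new construction has bounded geometry with constant $c_0/2$. By Lemma \ref{lem:conj}(ii), with the roles exchanged, its limit set is $T(\C)$ for a $C^r$ diffeomorphism $T$.

Now use $\Pro_j$ in place of all later programs. The resulting construction is computable from $\Pro_i$ and $\sigma_i$, $i\le j$, that is, from $O(2^j)$ bits. It differs from $(J'_w)$ only inside intervals shorter than $\sigma_j$, and there the lists $S$ differ by at most $2t_j$. Apply Lemma \ref{lem:conj}(i) in each maximal such interval. The two limit sets are at distance $O(t_j\sigma_j)=O(t_j^{r/(r-1)})$. Hence, for some constant $C$,
$$
\Delta\big(T(\C),Ct_j^{r/(r-1)}\big)=O(2^j)=O\big(t_j^{-D/(k-1)}\big).
$$
Since $(t_j)$ is geometric, \eqref{cr-up} follows.

For \eqref{cr-low}, we first show that almost surely
\begin{equation}\label{fixed}
\eps^{-D/k}\preccurlyeq\Delta(\C_\lambda,\eps).
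\end{equation}
Put $\eps_j=c_2\delta_jq^{j/D}$, which is of order $q^{jk/D}$, with $c_2>0$ small. Let $j$ be large, let $\lambda,\lambda'$ agree before stage $j$, and suppose that $\disth(\C_\lambda,\C_{\lambda'})<2\eps_j$. Let $v$ be a prefix of $aw$, where $w\in W_j$ and $a\in\I$. By \eqref{comp}, $|J_v|\ge(q^j/9)^{1/D}$.

Assume that the corresponding endpoints of $J_v$ and $J'_v$ are within $2\eps_j$, as they are for $v=\emp$. Since $|p-p'|\le4\delta_j$ and $\eps_j=o(|J_v|)$, their gaps of generation $|v|+1$ overlap in an interval longer than $2\eps_j$. The bound on the Hausdorff distance then forces the corresponding endpoints of these gaps to be within $2\eps_j$. By induction, the endpoints of $J_{aw}$ and $J_{aw0}$ are within $2\eps_j$ of their counterparts. As $p(oaw)=(|J_{aw0}|/|J_{aw}|)^D$, we get $|p(oaw)-p'(oaw)|=O(c_2\delta_j)$. Formula \eqref{pp} holds for every past ending with $aw$, so
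$$
|\xi_w-\xi'_w|\le O(c_2)+8q^\tau\le1/10 .
$$
Lemma \ref{lem:count}, with $\mathcal F(\lambda)=\{\C_\lambda\}$, gives \eqref{fixed}.

Let $\C=\C_\lambda$ satisfy \eqref{fixed}, and let $T$ be a $C^r$ diffeomorphism. From now on constants may depend on $T$. If $\ell$ is a positive integer power of $|J_0|$, then $\C\cap[0,\ell]=\ell\,\C$, because $\phi_0$ is linear. This piece is at distance at least $c_0\ell$ from the rest of $\C$.

Suppose that $\eps/\ell$ is small, and take a program for $T(\C)$ at precision $\eps$. With $O(\log\eps^{-1})$ more bits we can select its points near $T(\ell\C)$ and specify $\ell$ within $\eps$. Apply Lemma \ref{lem:code} with exponent $r$ to the function $T^{-1}$, cut off far from $T([0,1])$, with $E=T(\ell\C)$ and $h\asymp\eps^{1/r}$. Here $\nu_i=O(1+(2^i\ell)^D)$. We can then evaluate $T^{-1}$ within $O(\eps)$ at the selected points, and divide by $\ell$. This draws $\C$ at precision $O(\eps/\ell)$, so
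\begin{equation}\label{zoom}
\Delta(\C,C\eps/\ell)\le C\Big(\Delta(T(\C),\eps)+(\ell\eps^{-1/r})^D+\log\eps^{-1}\Big).
\end{equation}
Put $\chi=\frac{r-1}{r(k-1)}\le\frac1r$. For a small constant $a>0$, choose $\ell$ between $|J_0|\,a\,\eps^{1/r-\chi}$ and $a\,\eps^{1/r-\chi}$. Then $\eps/\ell$ is comparable to $\eps^{k\chi}/a$. By \eqref{fixed} and \eqref{zoom}, for small $\eps$,
$$
\Delta(T(\C),\eps)\ge\big(c_3a^{D/k}-a^D\big)\eps^{-D\chi}-\log\eps^{-1},
$$
where $c_3>0$ does not depend on $a$. Since $k>1$, the bracket is positive for small $a$. This proves \eqref{cr-low}. \qed

\end{document}
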